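# Median-of-Means as an Extremal Monotone Estimator and the Optimal Exponent on the Block-$L_p$ Path

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the aggregation of $B$ independent block means that have a common centre and unknown, unequal scales $\sigma_b$. We first show that median-of-means (MoM) is extremal among all monotone, permutation-invariant, translation-equivariant aggregators, a class containing the convex block M-estimators and the trimmed means. For Gaussian blocks, every such aggregator has variance at least $B/(\sum_b\sigma_b^{-1})^2$. Uniformly over all scale profiles, the asymptotic efficiency of MoM relative to the best of them is at least $2/\pi$, and this constant is sharp. For Laplace blocks the constant is $1$. We then determine, up to constant factors, the worst-case error of the nonconvex block-$L_p$ estimator when only $k$ blocks are precise. Monotone aggregators need $k\gtrsim\sqrt B$. Block-$L_p$ needs of order $B^{p/2}$ precise blocks for $p>1/2$, $B^{1/4}(\log B)^{3/4}$ for $p=1/2$, and $B^{(1-p)/(3-2p)}$ for $p<1/2$. The best exponent is therefore $p=1/2$.

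## 1 Introduction

Median-of-means estimators split a sample into blocks, average within each block, and return the median of the block means $Z_1,\dots,Z_B$. The last step minimises $\sum_b|Z_b-t|$. Majumdar [12] embeds this step in the family
$$F_p(t)=\sum_{b=1}^B|Z_b-t|^p,\qquad \hat t_p\in\arg\min_{t\in\mathbb R}F_p(t),\qquad 0<p\le1 .$$
He argues that MoM marks the limit of convex aggregation, and that lowering $p$ towards $0$ leads beyond that limit.

Deterministic contamination cannot separate these estimators from the median in that way, because the median is already optimal there (Section 2.2). We ask instead what happens along the path when the poor blocks are *noisy* and may form an overwhelming majority, as when blocks come from sources of unknown quality. Is MoM then extremal among convex procedures? Does a nonconvex exponent help, and which one is best?

Estimation of a common mean under unknown variances has a substantial literature [2, 3, 6, 9, 11, 13]. The error of the median is governed by a harmonic mean of the scales [6, 17], and Louati [18] proved upper and lower bounds for it that match up to constants. Those lower bounds concern the median alone. For i.i.d. errors with a fixed density, Feng, Kao, Xu and Samworth [8] identified the smallest asymptotic variance of a convex M-estimator. When $k$ of the variances are at most one, the minimax rate is known up to logarithms [3, 11], and is attained by a multiscale balance search [3] and by a nonparametric likelihood method [9]. To our knowledge, neither general monotone estimators nor the path $\hat t_p$ have been analysed in this model.

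Our first contribution is a sharp impossibility theorem for monotone aggregation. Put
$$\lambda(t)=B^{-1/2}\sum_b\mathbb P(|Z_b-\mu|\le t),\qquad \Psi(z)=\mathbb P(|N(0,1)|\le z).$$
For Gaussian blocks and every monotone aggregator $T$, we prove
$$\mathbb P(|T-\mu|<t)\le\Psi\big(\sqrt{\pi/2}\,\lambda(t)\big)+o(1),\qquad \mathbb P(|\hat t_{\rm MoM}-\mu|<t)=\Psi(\lambda(t))+o(1).$$
The error terms are uniform in $T$, in $t$ and in the scales. Thus the textbook efficiency $2/\pi$ of the median is its worst case over all variance profiles, even against a monotone competitor designed for the true profile. We also prove a finite-sample Cramér–Rao inequality for this class. Both results extend to symmetric log-concave noise with finite Fisher information for location and scale.

Our second contribution is a deviation bound for $\hat t_p$ under arbitrary symmetric unimodal noise, with adversarial blocks allowed. It replaces the harmonic mean of the scales by a power mean of order $p-2$. As $p\downarrow0$, this order approaches the value $-2$ that governs the known-variance oracle. Below $p=1/2$, however, the dependence on $B$ deteriorates.

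Third, we prove matching lower bounds for every $p$. They show that $p=1/2$ is the unique optimal exponent, and that it improves on every monotone aggregator by a power of $B$.

## 2 Model and monotone block aggregators

### 2.1 Data, block structure, and noise model

We observe $Z_b=\mu+\xi_b$ for $b=1,\dots,B$, where $B\ge3$ and the $\xi_b$ are independent. Our upper bounds use only the following condition.

**Assumption 2.1 (Heterogeneous blocks).** Each $\xi_b$ is symmetric and unimodal about $0$, and $\sigma_b>0$ satisfies $\mathbb P(|\xi_b|\le\sigma_b)\ge1/2$.

Symmetric unimodality is preserved by convolution [7], so block means inherit it from independent observations. No moments are required. The impossibility results hold in a more regular model.

**Assumption 2.2 (Common shape).** We have $\xi_b=\sigma_bG_b$ with $\sigma_b>0$, where the $G_b$ are i.i.d. copies of a variable $G$ with density $f=e^{-V}$. The function $V:\mathbb R\to\mathbb R$ is even and convex, and $\mathbb E[(1+G^2)V'(G)^2]<\infty$.

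Under Assumption 2.2 we write
$$\mathcal I=\mathbb E V'(G)^2,\qquad e_f=4f(0)^2/\mathcal I .$$
Thus $e_f$ is the classical efficiency of the median for i.i.d. data. It equals $2/\pi$ for Gaussian noise and $1$ for Laplace noise.

### 2.2 Monotone aggregators and robustness constants

A *monotone aggregator* is a map $T:\mathbb R^B\to\mathbb R$ that is invariant under permutations, is nondecreasing in each coordinate, and satisfies $T(z+c\mathbf 1)=T(z)+c$. Such a map is $1$-Lipschitz for the maximum norm.

Examples include MoM, trimmed and Winsorised means, and the Hodges–Lehmann estimator. Another is the midpoint of $\arg\min_t\sum_b\rho(z_b-t)$, for any convex coercive $\rho$. Indeed, the one-sided derivatives of this objective in $t$ are nonincreasing in each $z_b$, so both endpoints of the minimising interval are nondecreasing. The choice of $T$ may depend on $f$ and on the true scales.

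In the deterministic model of [12], at least $(1-\varepsilon)B>B/2$ block means lie in $[\mu-r,\mu+r]$, and the robustness constant is the supremum of $|T-\mu|/r$. The median lies in this interval, so its constant is at most $1$. No estimator does better, since the data $Z=0$ are compatible with both $\mu=r$ and $\mu=-r$. In particular, the lower bound $1/(1-2\varepsilon)$ stated in [12] for convex losses cannot hold. We use none of the results of that paper.

We work with a stochastic counterpart of this constant. Let $\mathcal C(T,k)\in[0,\infty]$ be the infimum of those $c$ for which
$$\mathbb P(|T-\mu|\le cr)\ge2/3$$
for every $r>0$ and every model that satisfies Assumption 2.1 with $\sigma_b\le r$ for at least $k$ blocks. For Gaussian noise this is the subset-of-signals model of [11].

## 3 An impossibility result for monotone block aggregators

Assumption 2.2 is in force throughout this section, and we take $\mu=0$ in the proofs. Given $t>0$, write
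$$\alpha_b=\mathbb P(|\xi_b|\le t),\qquad N=\sum_b\alpha_b=\sqrt B\,\lambda(t).$$
By symmetry and unimodality, $\xi_b$ falls in any interval of length $2t$ with probability at most $\alpha_b$.

### 3.1 Median-of-means as a benchmark

**Lemma 3.1 (Coverage of MoM).** As $B\to\infty$, we have $\mathbb P(|\hat t_{\rm MoM}-\mu|<t)-\Psi(\lambda(t))\to0$, uniformly in $t>0$ and in the scales.

*Proof.* By passing to subsequences, it suffices to treat sequences of instances with $\lambda(t)\to\lambda\in[0,\infty]$. The count $K=\#\{b:\xi_b\ge t\}$ has mean $(B-N)/2$ and variance $\frac14\sum_b(1-\alpha_b^2)\in[(B-N)/4,B/4]$. Moreover,
$$\{K>B/2\}\subset\{\hat t_{\rm MoM}\ge t\}\subset\{K\ge B/2\}.$$
The outer events both have limiting probability $(1-\Psi(\lambda))/2$. This follows from the central limit theorem if $\lambda<\infty$, and from Chebyshev's inequality otherwise. The lower tail is treated in the same way. ∎

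### 3.2 A Cramér–Rao inequality for monotone aggregators

The obstruction is that a monotone aggregator must give at least as much influence to the sign of a large residual as to the sign of a small one. For Boolean functions this property is called regularity [5].

**Lemma 3.2 (Sign exchange).** Let $T$ be a monotone aggregator and $y\in[0,\infty)^B$. The function $s\mapsto T(s_1y_1,\dots,s_By_B)$ on $\{-1,1\}^B$ is nondecreasing in each sign. If $y_i\ge y_j$, it does not decrease when $(s_i,s_j)$ changes from $(-1,1)$ to $(1,-1)$.

*Proof.* The first claim is immediate. The exchange replaces the unordered pair $\{-y_i,y_j\}$ by $\{-y_j,y_i\}$, and both $-y_i\le-y_j$ and $y_j\le y_i$. ∎

**Theorem 3.3 (Monotone Cramér–Rao inequality).** For every $B$, all scales and every monotone aggregator $T$,
$$\operatorname{Var}T\ \ge\ \frac{B}{\mathcal I\,\big(\sum_b\sigma_b^{-1}\big)^2}.$$

*Proof.* **Step 1: Conditioning on magnitudes.** Write $Z_b=s_bY_b$, where $Y_b=|Z_b|$. The signs are independent, fair, and independent of $Y$. Put
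$$c_b(Y)=\mathbb E[s_bT\mid Y],\qquad v_b=\big(\mathbb E\,c_b(Y)^2\big)^{1/2}.$$
Bessel's inequality, applied given $Y$, yields $\sum_bv_b^2\le\operatorname{Var}T$.

Since $T$ is Lipschitz and equivariant, $\sum_b\partial_bT=1$ almost everywhere. Integration by parts and the Cauchy–Schwarz inequality give
$$1=\sum_b\frac{\mathbb E[T\,V'(G_b)]}{\sigma_b}=\sum_b\frac{\mathbb E[\,|V'(G_b)|\,c_b(Y)]}{\sigma_b}\le\sqrt{\mathcal I}\,\sum_b\frac{v_b}{\sigma_b}.\tag{3.1}$$

**Step 2: Noisier blocks have more influence.** We claim that $\sigma_a\ge\sigma_b$ implies $v_a\ge v_b$. By Lemma 3.2, $c_a(y)\ge c_b(y)\ge0$ whenever $y_a\ge y_b$. By permutation invariance, $c_a(y)^2-c_b(y)^2$ changes sign when $y_a$ and $y_b$ are exchanged. Its expectation is therefore nonnegative, provided that
$$f(y_a/\sigma_a)f(y_b/\sigma_b)\ge f(y_a/\sigma_b)f(y_b/\sigma_a)\qquad(y_a>y_b>0).$$
This inequality follows from the convexity of $u\mapsto V(e^u)$: the logarithms of the two arguments have the same sum on both sides, and are further apart on the right. This step is a transposition argument of the kind studied in [10].

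**Step 3: Combining the bounds.** The sequences $(v_b)$ and $(\sigma_b^{-1})$ are oppositely ordered. Chebyshev's sum inequality gives
$$\sum_b\frac{v_b}{\sigma_b}\le\frac1B\Big(\sum_b\sigma_b^{-1}\Big)\sum_bv_b\le\Big(\sum_b\sigma_b^{-1}\Big)\sqrt{\frac{\operatorname{Var}T}{B}} .$$
Substituting in (3.1) completes the proof. ∎

Equality holds for the average of identically distributed Gaussian blocks. The ordinary Cramér–Rao bound, $1/(\mathcal I\sum_b\sigma_b^{-2})$, can be smaller by a factor arbitrarily close to $B$.

### 3.3 Impossibility of improving MoM within the monotone class

A single tiny scale makes Theorem 3.3 uninformative, and a variance bound does not control typical errors. The next theorem has neither limitation.

**Theorem 3.4 (Impossibility for monotone aggregators).** There is a sequence $\eta_B\to0$, depending only on $f$, such that for all scales, all $t>0$ and all monotone aggregators $T$,
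$$\mathbb P(|T-\mu|<t)\le\Psi\big(\lambda(t)/\sqrt{e_f}\big)+\eta_B .$$

*Proof.* It suffices to consider a sequence of instances with $B\to\infty$ and $\lambda(t)\to\lambda<\infty$, since the case $\lambda=\infty$ is trivial. By equivariance,
$$\mathbb P(|T(\xi)|<t)\le\Delta:=\mathbb P(T(\xi+t\mathbf1)>0)-\mathbb P(T(\xi-t\mathbf1)>0).$$
We show that $\limsup\Delta\le\Psi(\lambda/\sqrt{e_f})$ by comparison with a sample of equal scales.

**Step 1: Marked blocks.** Let $f_b$ be the density of $\xi_b$, and put $Y_b=|\xi_b+t|$. Given $Y$, mark each block $b$ independently with probability $d_b(Y_b)$, where
$$d_b(y)=\frac{f_b(y-t)-f_b(y+t)}{f_b(y-t)+f_b(y+t)}\in[0,1].$$
Attach independent fair signs to the unmarked $Y_b$. Giving every marked block the sign $+$ produces the law of $\xi+t\mathbf1$. Giving every marked block the sign $-$ produces the law of $\xi-t\mathbf1$.

Sort the magnitudes as $y_1>\dots>y_B$. Let $S\subset[B]=\{1,\dots,B\}$ be the set of marked ranks, and put $h(s)=\mathbf1\{T(s_1y_1,\dots,s_By_B)>0\}$. For a uniform sign vector $s$ and $A\subset[B]$, let $s^{A,\pm}$ be $s$ with its coordinates in $A$ overwritten by $\pm1$. Define
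$$D_h(A)=\mathbb E_s\,h(s^{A,+})-\mathbb E_s\,h(s^{A,-})\in[0,1].$$
Then $\Delta=\mathbb E D_h(S)$.

Write $A\preceq A'$ if $|A\cap[j]|\le|A'\cap[j]|$ for all $j$. We claim that
$$A\preceq A'\quad\Longrightarrow\quad D_h(A)\le D_h(A').\tag{3.2}$$
Indeed, $A'$ is obtained from $A$ by moving elements to smaller unoccupied indices and then adding elements. By Lemma 3.2, neither operation decreases $\mathbb E_sh(s^{A,+})$ or increases $\mathbb E_sh(s^{A,-})$.

**Step 2: Location of the marks.** Define $\Lambda:[0,1]\to[0,1]$ by
$$\Lambda(0)=0,\qquad \Lambda\big(\mathbb P(|G|>z)\big)=f(z)/f(0)\quad(z\ge0).$$
It is continuous, nondecreasing, and positive on $(0,1]$. It is concave, because its derivative at $\mathbb P(|G|>z)$ is $V'(z)/(2f(0))$.

For $x\ge0$, put $n(x)=B^{-1}\sum_b\mathbb P(Y_b>x)$. The expected number of marked blocks with $Y_b>x$ is
$$M(x)=\sum_b\int_x^\infty\big(f_b(y-t)-f_b(y+t)\big)\,dy=\sum_b\mathbb P(|\xi_b-x|\le t).$$
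With $z=(x-2t)_+$, we have
$$\mathbb P(|\xi_b-x|\le t)\le\alpha_b\,f(z/\sigma_b)/f(0).$$
This is clear if $z=0$. If $z>0$, it follows from $x+w\ge z+|w|$ for $|w|\le t$, together with the log-concavity inequality $f(u+v)f(0)\le f(u)f(v)$ for $u,v\ge0$.

Now $\alpha_b$ decreases with $\sigma_b$, whereas $f(z/\sigma_b)$ is nondecreasing in $\sigma_b$. Chebyshev's sum inequality and Jensen's inequality give
$$M(x)\le\frac NB\sum_b\Lambda\big(\mathbb P(|\xi_b|>z)\big)\le N\Lambda\Big(\frac1B\sum_b\mathbb P(|\xi_b|>z)\Big).$$
The last average is at most $n(x)+4N/B$, because $\mathbb P(z<|\xi_b|\le x+t)\le4\alpha_b$. Hence
$$M(x)/\sqrt B\le\lambda\Lambda(n(x))+o(1)\qquad\text{uniformly in }x.$$

The empirical counterparts of $M(x)/\sqrt B$ and $n(x)$ are monotone in $x$. Their means are continuous and bounded, and their variances are at most $N/B$ and $1/B$, respectively. Chebyshev's inequality on a finite grid of levels, followed by monotonicity, shows that they are uniformly within $o_{\mathbb P}(1)$ of their means. Consequently,
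$$|S\cap[j]|/\sqrt B\le\lambda\Lambda(j/B)+o_{\mathbb P}(1)\qquad\text{uniformly in }j.\tag{3.3}$$

**Step 3: A reference sample with equal scales.** Fix $\lambda'>\lambda$ and put $\theta=\lambda'/(2f(0)\sqrt B)$. Repeat the marking construction independently, with all scales equal to $1$ and with $\theta$ in place of $t$. Let $S'$ be the resulting set of marked ranks.

For this sample, $M(x)/\sqrt B=\lambda'f(x)/f(0)+o(1)$ and $n(x)=\mathbb P(|G|>x)+o(1)$, uniformly in $x$. The same concentration argument gives
$$|S'\cap[j]|/\sqrt B=\lambda'\Lambda(j/B)+o_{\mathbb P}(1)\qquad\text{uniformly in }j.\tag{3.4}$$

For fixed $h$, consider the test that applies $h$ to the signs of a sample, listed by decreasing magnitude. Then $\mathbb E D_h(S')$ is the difference between its acceptance probabilities under $f(\cdot-\theta)^{\otimes B}$ and $f(\cdot+\theta)^{\otimes B}$. It is therefore at most the total variation distance between these laws.

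A location family with finite Fisher information is locally asymptotically normal [16, Theorem 7.2 and Example 7.8]. The distance thus converges to that between $N(a,1)$ and $N(-a,1)$, where $a=\theta\sqrt{B\mathcal I}=\lambda'/\sqrt{e_f}$. This limit is $\Psi(\lambda'/\sqrt{e_f})$.

Fix $\delta\in(0,1/4)$ and let $S_\delta=\{j\in S:j>\delta B\}$. Since $\Lambda(\delta)>0$, (3.3) and (3.4) imply that $S_\delta\preceq S'$ with probability tending to one. As $S'$ is independent of $h$, (3.2) yields
$$\limsup\mathbb E D_h(S_\delta)\le\Psi(\lambda'/\sqrt{e_f}).\tag{3.5}$$

**Step 4: The largest residuals.** Choose $x_0$ with $n(x_0)=2\delta$. With probability tending to one, every block of rank at most $\delta B$ has $Y_b>x_0$.

Given $Y$, deleting the marks on these blocks replaces independent signs of means $\pm d_b(Y_b)$ by fair signs. Each replacement costs at most $d_b(Y_b)^2$ in Kullback–Leibler divergence. By the inequalities of Pinsker and Jensen,
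$$\mathbb E D_h(S)\le\mathbb E D_h(S_\delta)+\sqrt{2Q}+o(1),\qquad Q=\sum_b\mathbb E[d_b(Y_b)^2;\,Y_b>x_0].\tag{3.6}$$

We have $B/2\le\sum_b\mathbb P(Y_b\le x_0)\le(x_0/t+1)N$. Hence $z_0=x_0-t$ satisfies $z_0/t\ge B/(4N)$ for large $B$. Applying Cauchy–Schwarz to the increments of $\sqrt{f_b}$, we obtain
$$\begin{aligned}
\mathbb E[d_b(Y_b)^2;Y_b>x_0]&\le2\int_{x_0}^\infty\Big(\sqrt{f_b(y-t)}-\sqrt{f_b(y+t)}\Big)^2dy\\
&\le2t^2\int_{z_0}^\infty\frac{(f_b')^2}{f_b}
\ \le\ \frac{2t^2}{z_0^2}\,\mathbb E\big[G_b^2V'(G_b)^2;\,\xi_b>z_0\big].
\end{aligned}$$
The events $\{\xi_b>z_0\}\subset\{Y_b>x_0\}$ have average probability at most $2\delta$. Writing $W=G^2V'(G)^2$ and splitting at the level $\delta^{-1/2}$, we find
$$Q\le32\,\lambda(t)^2\big(2\sqrt\delta+\mathbb E[W;\,W>\delta^{-1/2}]\big).$$
The bracket tends to zero with $\delta$, because $W$ is integrable. Combine (3.5) and (3.6), and let $B\to\infty$, then $\delta\downarrow0$, then $\lambda'\downarrow\lambda$. ∎

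Replicating a scale profile $j$ times multiplies $\lambda(t)$ by $\sqrt j$. Lemma 3.1 and Theorem 3.4 therefore say that MoM has efficiency at least $e_f$, measured in numbers of blocks, against every monotone competitor.

For Gaussian noise the constant $2/\pi$ cannot be improved, as the average of equal-variance blocks shows. For Laplace noise the two bounds coincide. In that case MoM is asymptotically the most concentrated monotone aggregator, for every profile and at every radius.

## 4 The block-$L_p$ path and its energy landscape

We now leave the monotone class and work under Assumption 2.1 alone. In Sections 4 and 5, the constants $c,C>0$ depend only on $p$ and may change from line to line.

### 4.1 The nonconvex block-$L_p$ family

For $p\in(0,1]$ put
$$q=2-p,\qquad\beta=\min(2-2p,1),\qquad\gamma=2q-\beta=\max(2,3-2p).$$
Let $\ell=\log B$ if $p=1/2$, and $\ell=1$ otherwise. The critical number of blocks will be
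$$k_p=B\Big(\frac{\ell}{B}\Big)^{q/\gamma}=
\begin{cases}B^{p/2},&1/2<p\le1,\\ B^{1/4}(\log B)^{3/4},&p=1/2,\\ B^{(1-p)/(3-2p)},&0<p<1/2.\end{cases}$$
We study $F_p$ through the normalised increments
$$g_u(\xi)=\frac{|\xi-u|^p-|\xi|^p}{u^p}\in[-1,1],\qquad u>0 .$$

By Khinchine's representation [7], $\xi_b$ has the law of $A_bU$, where $U$ is uniform on $[-1,1]$ and $A_b\ge0$ is independent of $U$. With the convention $u/0=\infty$, define
$$\omega(u)=\Big(\frac1B\sum_b\mathbb E\min(1,u/A_b)^q\Big)^{1/q}.$$
This function is continuous and nondecreasing on $(0,\infty)$, and tends to $1$.

Assumption 2.1 gives $\frac12\le\mathbb P(A_b\le4\sigma_b)+\frac14\mathbb P(A_b>4\sigma_b)$, so $\mathbb P(A_b\le4\sigma_b)\ge\frac13$. Hence
$$B\,\omega(u)^q\ge\frac1{48}\sum_b\min(1,u/\sigma_b)^q.\tag{4.1}$$

**Lemma 4.1 (Drift and envelope).** For $u>0$,
$$\sum_b\mathbb E g_u(\xi_b)\ge\frac p2B\,\omega(u)^q.$$
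If $w\ge\max(\omega(u),1/B)$, then also
$$\sum_b\mathbb E\min(1,u/|\xi_b|)^{2-2p}\le CB\ell w^\beta .$$

*Proof.* Let $m(u)=\mathbb E|U-u|^p$. By convexity of $y\mapsto y^{p-1}$,
$$m'(u)=\frac p2\int_{|1-u|}^{1+u}y^{p-1}\,dy\ge p\min(1,u)\max(1,u)^{p-1}.$$
Integration gives $m(u)-m(0)\ge\frac p2u^p\min(1,u)^q$. Rescaling by $A_b$ and averaging proves the first claim.

For the second claim we may assume $w\le1$. Put $a=2-2p$ and
$$\phi(v)=\int_0^1\min(1,v/y)^a\,dy=v+v^a\int_v^1y^{-a}\,dy,\qquad 0<v\le1 .$$
Its derivative is $a\int_1^{1/v}y^{-a}dy$, so $\phi$ is nondecreasing and concave. The sum in question equals $\sum_b\mathbb E\phi(\min(1,u/A_b))$. By Jensen's inequality and $q\ge1$, it is at most $B\phi(\omega(u))\le B\phi(w)$. Evaluating the integral gives $\phi(w)\le C\ell w^\beta$ for $w\ge1/B$. ∎

We also need a maximal inequality for monotone processes. The argument is standard; see Pollard [14].

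**Lemma 4.2 (Monotone processes).** Let $X_1,\dots,X_B$ be independent processes on an interval, with continuous nondecreasing paths in $[0,1]$. Put $H_b=\sup_uX_b(u)$, and suppose that $\sum_b\mathbb EH_b^2\le v$. For $x\ge1$, with probability at least $1-e^{-x}$,
$$\sup_u\Big|\sum_b\big(X_b(u)-\mathbb EX_b(u)\big)\Big|\le C(\sqrt{vx}+x).$$

*Proof.* For $u\le u'$ we have $\|X(u')-X(u)\|_2^2\le\|X(u')\|_2^2-\|X(u)\|_2^2$. The curve $X$ is therefore covered by $1+\delta^{-2}$ balls of radius $\delta\|H\|_2$.

Let $R=\sup_u|\sum_bs_bX_b(u)|$, with independent fair signs $s_b$. By Dudley's entropy bound [14, Section 3], $R$ has sub-Gaussian norm at most $C\|H\|_2$ given $X$. Denote the supremum in the statement by $\Gamma$. Symmetrisation gives, for $0<\tau\le c$,
$$\mathbb Ee^{\tau\Gamma}\le\mathbb Ee^{2\tau R}\le2\prod_b\mathbb Ee^{C\tau^2H_b^2}\le2e^{2C\tau^2v}.$$
Apply Markov's inequality with $\tau=\min(c,\sqrt{x/v})$. ∎

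### 4.2 A global growth inequality

For $p<1$, every block mean is a local minimiser of $F_p$, because of the cusp in the loss. The objective nevertheless obeys a global lower bound.

**Theorem 4.3 (Growth of the block-$L_p$ objective).** Let Assumption 2.1 hold, and suppose that an adversary then replaces at most $\varepsilon B$ block means. For $x\ge1$, with probability at least $1-e^{-x}$, every $t\in\mathbb R$ satisfies
$$F_p(t)-F_p(\mu)\ge|t-\mu|^p\bigg\{c\sum_b\min\Big(1,\frac{|t-\mu|}{\sigma_b}\Big)^{q}-Cx^{q/\gamma}k_p-2\varepsilon B\bigg\}.$$

*Proof.* **Step 1: Normalisation.** Take $\mu=0$. We treat $t=u>0$; negative $t$ follows by reflection. Each replaced block changes $\sum_bg_u(Z_b)$ by at most $2$, so we may assume $\varepsilon=0$.

Put $w=(\ell x/B)^{1/\gamma}$, so that $Bw^q=x^{q/\gamma}k_p$. If $w>1$, the claim follows from $|g_u|\le1$. Assume therefore that $w\le1$. Then
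$$\sqrt{B\ell x\,w^\beta}=Bw^q,\qquad x\le Bw^q,\qquad w\ge1/B.\tag{4.2}$$

**Step 2: Monotone decomposition.** If $\xi\le0$, then $u\mapsto g_u(\xi)$ is nonnegative and nondecreasing. If $\xi>0$, it is nonpositive and nonincreasing up to $u=\xi$, where it equals $-1$, and is nondecreasing afterwards.

Set $X^-(u)=-g_{\min(u,\xi)}(\xi)$ if $\xi>0$, and $X^-(u)=0$ otherwise. Set $X^+(u)=g_u(\xi)+X^-(u)$. Both processes are continuous, nonnegative and nondecreasing, and
$$X^\pm(u)\le4\min(1,u/|\xi|)^{1-p}.\tag{4.3}$$
For $|\xi|\ge2u$, this follows from the mean value theorem. For $|\xi|<2u$, it follows from $X^\pm\le2$.

**Step 3: Peeling over the values of $\omega$.** For $j\ge0$, let $J_j=\{u>0:\omega(u)\le2^jw\}$. This set is empty, or of the form $(0,R]$, or equal to $(0,\infty)$. In the last case $2^jw\ge1$.

By (4.3) and Lemma 4.1, the processes $X_b^\pm/4$ on $J_j$ satisfy the hypothesis of Lemma 4.2 with $v=CB\ell(2^jw)^\beta$. Apply that lemma at level $x+j+3$. Take a union bound over $j$, over the two processes, and over the two signs of $t$. By (4.2), with probability at least $1-e^{-x}$,
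$$\sup_{u\in J_j}\Big|\sum_b\big(g_u(\xi_b)-\mathbb Eg_u(\xi_b)\big)\Big|\le C(j+4)2^{j/2}Bw^q\qquad\text{for all }j\ge0.$$

**Step 4: Comparison with the drift.** Given $u$, take the least $j$ with $u\in J_j$. If $j\ge1$, then $\omega(u)^q\ge2^{j-1}w^q$. Since $(j+4)2^{j/2}=o(2^j)$, the fluctuation at $u$ is in every case at most $\frac p4B\omega(u)^q+CBw^q$. Lemma 4.1 now gives
$$\sum_bg_u(\xi_b)\ge\frac p4B\,\omega(u)^q-CBw^q,$$
and (4.1) completes the proof. ∎

### 4.3 Deviation inequality for block-$L_p$

Let $\sigma_{(k)}$ be the $k$th smallest scale, and define the Winsorised power mean
$$\bar\sigma_{q,k}=\Big(\frac1B\sum_b\max(\sigma_b,\sigma_{(k)})^{-q}\Big)^{-1/q}.$$

**Theorem 4.4 (Deviation bound).** In the setting of Theorem 4.3, put $K=C(x^{q/\gamma}k_p+\varepsilon B)$ with $C$ sufficiently large. With probability at least $1-e^{-x}$, every global minimiser $\hat t_p$ satisfies
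$$|\hat t_p-\mu|\le(K/B)^{1/q}\,\bar\sigma_{q,k}\le(K/k)^{1/q}\,\sigma_{(k)}$$
for all integers $k$ with $K<k\le B$.

*Proof.* Let $u=|\hat t_p-\mu|$. Since $F_p(\hat t_p)\le F_p(\mu)$, Theorem 4.3 gives $\sum_b\min(1,u/\sigma_b)^q\le K$. This forces $u<\sigma_{(k)}$. Therefore $\min(1,u/\sigma_b)\ge u/\max(\sigma_b,\sigma_{(k)})$ for every $b$, which yields the first inequality. The second follows by keeping only the $k$ smallest scales in the sum defining $\bar\sigma_{q,k}$. ∎

For $p>1/2$ and $\varepsilon=0$, the bound takes the sub-Gaussian form $C\sqrt{x/B}\,\bar\sigma_{2-p,k}$. At $p=1$ it is the harmonic-mean bound of [18], up to constants. Lowering $p$ reduces both the power mean and the order of the number of scales that must be Winsorised.

## 5 Exact robustness constants along the path

### 5.1 Matching upper and lower bounds

**Theorem 5.1 (Worst-case error of block-$L_p$).** Fix $p\in(0,1]$ and any measurable choice of minimiser $\hat t_p$. For $B\ge B_0(p)$ and $1\le k\le B/2$:

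1. $\mathcal C(\hat t_p,k)\ge c\,(k_p/k)^{1/q}$;
2. $\mathcal C(\hat t_p,k)\le C\,(k_p/k)^{1/q}$ if $k\ge Ck_p$;
3. $\mathcal C(\hat t_p,k)=\infty$ if $k\le ck_p$.

The lower bounds hold already for Gaussian blocks with at most two different variances.

*Proof.* Part 2 is Theorem 4.4 with $x=2$ and $\varepsilon=0$. For the other parts, take $\mu=0$ and $r=1$, and let $G$ be standard Gaussian.

**Step 1: Moments of one increment.** The function $u\mapsto\mathbb E|G-u|^p$ is smooth and even. Together with $|g_u|\le1$, this gives
$$|\mathbb Eg_u(G)|\le C\min(1,u)^q.$$
For $y\ge v$, the mean value theorem gives $g_v(-y)\ge\frac p2(v/y)^{1-p}$. Hence, for $0<v\le B^{-1/4}$ and large $B$,
$$\operatorname{Var}g_v(G)\ge c\int_v^1(v/y)^{2-2p}\,dy-Cv^{2q}\ge c\,\ell v^\beta .$$

**Step 2: A two-scale configuration.** Let $w=(\ell/B)^{1/\gamma}$, which is at most $B^{-1/4}$ for large $B$. Let $v=\kappa w$, with $\kappa\in(0,1)$ to be chosen. Take any $t>0$ such that
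$$k\min(1,t)^q\le\kappa^qk_p.\tag{5.1}$$
Give $k$ blocks standard deviation $1$ and the others standard deviation $t/v$. Put
$$D=t^{-p}\big(F_p(t)-F_p(0)\big)=\sum_bg_t(\xi_b),\qquad \tau^2=\operatorname{Var}D.$$
Since $Bw^q=k_p$ and $B\ell w^\beta=k_p^2$, Step 1 gives
$$\mathbb ED\le C\kappa^qk_p,\qquad\tau\ge c\,\kappa^{\beta/2}k_p .$$
As $q>\beta/2$, we may fix $\kappa=\kappa(p)$ so that $\mathbb ED\le\tau/10$.

The summands of $D$ are independent and bounded by $1$. The Berry–Esseen theorem therefore gives, for large $B$,
$$\mathbb P(D\le-\tau/10)\ge\mathbb P(G\le-1/5)-C/\tau\ge0.4 .$$
On this event, $F_p(t)-F_p(0)\le-c_1k_pt^p$ for some $c_1=c_1(p)>0$.

**Step 3: Location of minimisers.** By Theorem 4.3 with $x=3$, with probability at least $0.95$,
$$F_p(u)-F_p(0)\ge-C_1k_p|u|^p\qquad\text{for all }u\in\mathbb R,$$
where $C_1=C_1(p)$. Both events hold with probability at least $0.35>1/3$. On their intersection, $F_p(\hat t_p)\le F_p(t)$ forces $|\hat t_p|\ge(c_1/C_1)^{1/p}t$.

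The choice $t=\kappa(k_p/k)^{1/q}$ satisfies (5.1), which proves Part 1. If $k\le\kappa^qk_p$, then every $t>0$ satisfies (5.1), which proves Part 3. ∎

### 5.2 Comparison with monotone and other robust estimators

**Corollary 5.2 (The exponent $1/2$).** For large $B$, every monotone aggregator satisfies $\mathcal C(T,k)\ge\sqrt B/(2k)$, and $\mathcal C(T,k)=\infty$ if $k\le\sqrt B/2$.

If $k=\lceil B^\nu\rceil$ with $1/4<\nu<1$, then as $B\to\infty$,
$$\mathcal C(\hat t_{1/2},k)\asymp\sqrt{\log B}\,\big(B/k^4\big)^{1/6}.$$
Every monotone aggregator, and $\hat t_p$ for every fixed $p\ne1/2$, is worse by a positive power of $B$.

*Proof.* Fix $t>0$. Take $k$ standard Gaussian blocks, and give the others a variance so large that they contribute at most $1$ to $N$. If $k\min(1,t)\le\sqrt B/2$, then $\lambda(t)\le1/2+B^{-1/2}$. Since $\Psi(\sqrt{\pi/8})<1/2$, Theorem 3.4 gives $\mathbb P(|T-\mu|<t)<2/3$ for large $B$. This proves the first two claims.

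The rate for $p=1/2$ is Theorem 5.1. For general $p$, the exponent of $B$ in $(k_p/k)^{1/q}$ is
$$\frac{1-\nu}{q}-\frac1{\max(2,\,2q-1)}.$$
It is strictly decreasing for $q\in[1,3/2]$. On $[3/2,2]$ it is strictly increasing, because $2q^2/(2q-1)^2\ge8/9>1-\nu$ there. Its unique minimum is thus at $q=3/2$, that is, at $p=1/2$. The lower bound for monotone aggregators has the exponent of $q=1$. ∎

In this range, $(B/k^4)^{1/6}$ is the Gaussian minimax rate up to logarithms, by the results of Liang and Yuan [11] and Compton and Valiant [3]; see [4] for regression. We do not claim a new minimax rate. The corollary shows that no monotone aggregator reaches the known one, and that exactly one point of the block-$L_p$ path does.

That estimator simply minimises $\sum_b\sqrt{|Z_b-t|}$. It has no tuning parameter and needs no bounds on the scales. Since $F_p$ is concave between consecutive block means and increases away from their range, a minimiser is found among the block means in $O(B^2)$ operations. Its limitation is Part 3 of Theorem 5.1: the procedure of [3] retains a finite error for $\log B\ll k\ll B^{1/4}$, whereas no $\hat t_p$ does.

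Comparisons of i.i.d. location experiments through monotone procedures go back to Lehmann [15], and Bassett [1] studied monotone equivariant estimators in connection with the breakdown point. The function $\Lambda$ in the proof of Theorem 3.4 is a rescaled density-quantile function, which also underlies the convex efficiency bound of [8]. The marking argument is what allows us to treat arbitrary monotone maps and deterministic scales that vary without restriction as $B$ grows.

## 6 Conclusion

When blocks have unequal precision, MoM is extremal within a class much larger than the convex M-estimators. Under Assumption 2.2, heterogeneity never lowers its asymptotic efficiency against monotone competitors below the i.i.d. value. Any larger gain requires a non-monotone rule. The block-$L_p$ family provides such rules, and its worst-case error improves from $p=1$ to $p=1/2$ and deteriorates thereafter.

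Two questions remain open. The first is whether Gaussian blocks satisfy the exact finite-sample inequality
$$\mathbb P(|T-\mu|<t)\le\Psi\Big(tB^{-1/2}\sum_b\sigma_b^{-1}\Big)$$
for every monotone aggregator, which would strengthen Theorem 3.3. The second is whether an analogous impossibility theorem holds for multivariate aggregators such as the geometric median, where the coordinatewise order is no longer natural.
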